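\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm,thmtools,thm-restate,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\defeq}{\coloneqq}
\newcommand{\kl}[2]{D_{\mathrm{KL}}(#1\parallel #2)}
\newcommand{\akl}[2]{\bar D_{\mathrm{KL}}(#1\parallel #2)}

\title{A Short Proof of Asymptotic Optimality for SB-TRPO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under hard safety constraints, a reinforcement learning (RL) agent should minimise cost first and maximise reward second. Wagner, Kanwar and Ong proved that the idealised update of \emph{Safety-Biased Trust Region Policy Optimisation (SB-TRPO)} attains both goals in the limit in every finite MDP. We give a short, direct proof of their theorem. We write the current policy as a mixture of finitely many fixed policies and move part of each weight to an optimal policy. One inequality bounds the KL divergence of this move, and two choices of the amounts moved give the two parts of the theorem. The argument needs neither accumulation points nor limits of KL divergences, and it also shows that cost and reward converge geometrically.
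\end{abstract}

\section{Introduction}
\label{sec:intro}

When some outcomes are unacceptable, an RL agent cannot be judged by reward alone. Constrained Markov Decision Processes (CMDPs, see \citealp{altman}) record such outcomes in a separate cost signal. If the constraint is \emph{hard}, the two signals are strictly ranked: reward only decides between policies of minimal cost.

Trust-region methods \citep{trpo,cpo} pursue this goal by local steps, and spending every step entirely on cost can leave the reward permanently suboptimal \citep[Example~1]{sbtrpo}. SB-TRPO \citep{sbtrpo} therefore demands only a fraction $\beta$ of the locally available cost reduction. The main theorem of that paper states that, in finite MDPs, the idealised update drives the cost to its minimum and, if $\beta<1$, the reward to the best value compatible with that minimum.

\paragraph{Limitations of the Existing Proof.}
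The original proof, the only one we know of, argues twice by contradiction at an accumulation point of the iterates. Each time, an improvement found at the limit must be carried back to the trust regions of the iterates. This is delicate, because the KL divergence is discontinuous where probabilities vanish. It takes three lemmas on divergences of mixtures, including a limit theorem proved by cases according to which occupancies are zero. The argument gives no rate.

\paragraph{Our Approach.}
We work at the current iterate. We split it into components, retain a fraction $q$ of each, and hand the remainder to an optimal policy. This multiplies the component's cost and reward gaps by $q$, at a KL price of at most $\log(1/q)$ \emph{per unit of weight}. Taking $q=e^{-\delta}$ throughout, where $\delta$ is the trust-region radius, proves convergence of the cost. The components of non-minimal cost then have vanishing weight, so taking $q=1-\beta$ on them becomes almost free. This meets the cost constraint and leaves the trust region available for reward.

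\paragraph{Contributions.}
\begin{itemize}[itemsep=0pt,topsep=0pt]
\item \textbf{A Direct Proof.} We prove Theorem~1 of \citet{sbtrpo} in full from one estimate (Lemma~\ref{lem:main}). The only background is the classical occupancy polytope, and the chain rule and convexity of the KL divergence.
\item \textbf{Geometric Rates.} The same argument shows that both errors are $O(\rho^k)$, where $\rho=1-\beta(1-e^{-\delta})$ does not depend on the MDP.
\end{itemize}

\section{Related Work}
\label{sec:related}

\paragraph{Trust-Region Methods.}
SB-TRPO builds on TRPO \citep{trpo} and CPO \citep{cpo}. The update and its convergence theorem are due to \citet{sbtrpo}. We keep two ideas from their proof: comparison policies are mixed in occupancy space, and shrinking the cost gap by the factor $1-\beta$ always meets the cost constraint. Their comparison policy for reward is built from a cost-minimal accumulation point. In ours, the cost-minimal components of the iterate itself take over that role.

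\paragraph{Occupancy Measures.}
It is classical that the occupancy measures of a finite MDP form a polytope \citep{altman}; see \citet{splitting} for decompositions into deterministic policies. \citet{neu} treat the state-averaged KL divergence as a conditional relative entropy of occupancy measures. \citet{zhang} use convexity in occupancy space to obtain global rates for policy gradient methods.

\paragraph{Convex Optimisation.}
A trust region of fixed radius contains a fixed fraction of the segment to an optimum. This is a familiar source of linear rates (e.g.\ \citealp{karimireddy}), and our cost argument is an instance of it. Moving weight from the vertices representing an iterate to a better vertex is the mechanism of the local linear oracle of \citet{garber} and of pairwise Frank--Wolfe steps \citep{lacoste}. We borrow it for the analysis only.

\section{Problem Formulation}
\label{sec:background}

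Fix finite state and action sets $\mathcal S$ and $\mathcal A$, a transition kernel $P$, an initial distribution $\mu$, a discount $\gamma\in(0,1)$, a reward $r:\mathcal S\to\mathbb R$ and a cost $c:\mathcal S\to\mathbb R_{\ge0}$. Policies are stationary and may randomise. The \emph{occupancy measure} of $\pi$ is the distribution
\[
d_\pi(s,a)\defeq(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi[s_t=s,\,a_t=a]=d_\pi(s)\,\pi(a\mid s)
\]
on $\mathcal S\times\mathcal A$, where $d_\pi(s)$ denotes its state marginal. The discounted returns are linear in it: $J_f(\pi)=(1-\gamma)^{-1}\sum_{s,a}d_\pi(s,a)f(s)$ for $f\in\{r,c\}$. The target values are
\[
J_c^*\defeq\min_\pi J_c(\pi),\qquad J_r^*\defeq\max\{J_r(\pi):J_c(\pi)=J_c^*\}.
\]
Let $\pi^*$ attain both, and define the \emph{gaps}
\[
G_c(\pi)\defeq J_c(\pi)-J_c^*,\qquad G_r(\pi)\defeq J_r^*-J_r(\pi).
\]
Thus $G_c\ge0$ always, whereas $G_r(\pi)\ge0$ is guaranteed only when $G_c(\pi)=0$.

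Fix a radius $\delta>0$ and a safety bias $\beta\in(0,1]$. The \emph{trust region} of $\pi_k$ consists of the policies $\pi$ with
\[
\akl{\pi_k}{\pi}\defeq\mathbb E_{s\sim d_{\pi_k}}\bigl[\kl{\pi_k(\cdot\mid s)}{\pi(\cdot\mid s)}\bigr]\le\delta .
\]
Let $c_k^*$ be the least value of $J_c$ on this region. Idealised SB-TRPO takes $\pi_{k+1}$ to be any solution of
\begin{equation}
\max_\pi\ J_r(\pi)\quad\text{s.t.}\quad J_c(\pi)\le J_c(\pi_k)-\beta\,(J_c(\pi_k)-c_k^*),\qquad\akl{\pi_k}{\pi}\le\delta .
\tag{\textbf{Update}}\label{eq:update}
\end{equation}
In terms of gaps, the cost constraint reads
\begin{equation}
G_c(\pi)\le(1-\beta)\,G_c(\pi_k)+\beta\,(c_k^*-J_c^*).
\label{eq:constraint}
\end{equation}

\paragraph{Discussion.}
The update is well defined: returns are continuous in the policy, the trust region is compact and contains $\pi_k$, and a policy attaining $c_k^*$ in it is feasible. We assume nothing about the supports of $\mu$ and $\pi_0$ or about how ties are broken, and $J_c^*$ may be positive.

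\section{Method}
\label{sec:method}

We introduce a family of policies to compare with $\pi_{k+1}$, and then obtain the theorem from two of its members.

\subsection{Comparison Policies}
\label{sec:comparison}

There is a finite set $V$ of policies such that the occupancy measures are exactly the convex combinations of the $d_v$, $v\in V$ (see Lemma~\ref{lem:polytope} in Appendix~\ref{app:polytope}). For each $k$, choose any probability vector $w_k$ with $d_{\pi_k}=\sum_{v\in V}w_k(v)\,d_v$. Given \emph{retention factors} $q:V\to(0,1]$, let $\pi_k^q$ be a policy with occupancy measure
\begin{equation}
d_{\pi_k^q}=\sum_{v\in V}w_k(v)\,m_v,\qquad\text{where}\quad m_v\defeq q(v)\,d_v+(1-q(v))\,d_{\pi^*}.
\label{eq:comparison}
\end{equation}
Such a policy exists by convexity. The contribution of $v$ to either gap is multiplied by $q(v)$, and the divergence from $\pi_k$ is at most $\sum_v w_k(v)\log(1/q(v))$ (see Lemma~\ref{lem:main}).

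\paragraph{Intuition for Using Unequal Factors.}
A constant $q$ simply moves along the segment towards $\pi^*$. This suffices to bound $c_k^*$. To bound the reward, however, we need a policy that is feasible for \eqref{eq:update}, and the segment may contain none. The following example, which the proof does not use, shows why.

\begin{example}
From the initial state, three actions lead to absorbing states with $(r,c)=(1,0)$, $(0,0)$ and $(0,1)$. Let $\pi_k$ choose them with probabilities $0$, $1-p$ and $p$. The policy $\pi^*$ chooses the first. For constant $q$, the trust region forces $q\ge e^{-\delta/(1-\gamma)}$. Replacing $p$ by $p^2$ incurs a divergence of at most $p\log(1/p)$, so for small $p>0$ we have $c_k^*\le p\,J_c(\pi_k)$, and \eqref{eq:constraint} forces $q\le1-\beta+\beta p$. If $1-\beta<e^{-\delta/(1-\gamma)}$, these demands conflict for small $p$. The constant factor wastes the trust region on the heavy component, which is already safe.
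\end{example}

\subsection{Asymptotic Optimality}
\label{sec:optimality}

The two limits below constitute Theorem~1 of \citet{sbtrpo}. The rates are a by-product of our proof.

\begin{restatable}[Asymptotic Optimality with Rates]{theorem}{mainthm}
\label{thm:main}
In a finite MDP, start from any policy $\pi_0$ and generate $\pi_1,\pi_2,\dots$ by \eqref{eq:update}. Set $\rho\defeq1-\beta+\beta e^{-\delta}<1$.
\begin{enumerate}[noitemsep,topsep=2pt]
\item For $\beta\in(0,1]$ we have $J_c(\pi_k)\to J_c^*$. Indeed, $0\le G_c(\pi_k)\le\rho^k\,G_c(\pi_0)$.
\item For $\beta\in(0,1)$ we also have $J_r(\pi_k)\to J_r^*$. Indeed, $|G_r(\pi_k)|=O(\rho^k)$.
\end{enumerate}
\end{restatable}

\begin{proof}[Proof sketch]
The choice $q\equiv e^{-\delta}$ stays in the trust region, so the cost gap contracts by $\rho$. For the reward, take $q=1-\beta$ on the components of non-minimal cost, and $q=\sigma$ slightly above $e^{-\delta}$ on the others. The former have vanishing weight. Hence this choice is eventually feasible, and it contracts the reward gap by $\sigma$ up to a vanishing error. Appendix~\ref{app:proof} gives the complete proof.
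\end{proof}

\section{Discussion}
\label{sec:discussion}

The bound on the divergence comes from the pointwise inequality $m_v\ge q(v)\,d_v$, which holds whether or not some probabilities vanish. This is why the boundary of the policy space needs no separate treatment. The proof also shows what the hypotheses are for. Finiteness of $V$ turns a small cost gap into a small weight on components of non-minimal cost. The condition $\beta<1$ keeps the price $\log\frac1{1-\beta}$ per unit of that weight finite. For $\beta=1$ the reward statement can fail \citep[Example~1]{sbtrpo}.

\paragraph{Conclusion.}
One KL estimate and two linear recurrences replace the three KL lemmas and two subsequence arguments of the original proof, and they give a stronger conclusion.

\paragraph{Limitations.}
Like the original theorem, ours concerns exact updates in finite MDPs and does not cover the sampled, gradient-based algorithm. The constant in the reward bound depends on the MDP, $\beta$ and $\delta$. We do not claim that $\rho$ is the best possible rate.

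\appendix

\section{Supplementary Materials for Section~\ref{sec:method}}

\subsection{The Occupancy Polytope}
\label{app:polytope}

For completeness, we recall the proof of the following textbook fact \citep[Ch.~3]{altman}.

\begin{lemma}
\label{lem:polytope}
The set of occupancy measures is the convex hull of $\{d_v:v\in V\}$ for some finite set $V$ of policies.
\end{lemma}

\begin{proof}
Write $x(s)\defeq\sum_a x(s,a)$, and let $D$ be the polyhedron of all $x\ge0$ satisfying
\[
x(s')=(1-\gamma)\,\mu(s')+\gamma\sum_{s,a}P(s'\mid s,a)\,x(s,a)\qquad\text{for all }s'\in\mathcal S.
\]
Splitting off the term $t=0$ shows that every $d_\pi$ lies in $D$. Conversely, any $x\in D$ factors as $x(s,a)=x(s)\,\pi(a\mid s)$ for some policy $\pi$. Let $P_\pi$ be its state transition matrix. The state marginals of $x$ and $d_\pi$ both solve $y=(1-\gamma)\mu+\gamma P_\pi^\top y$, which has a unique solution since $\gamma<1$. Hence $x=d_\pi$. So $D$ is the set of occupancy measures. As a bounded polyhedron, it is the convex hull of its finitely many vertices.
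\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

We use two standard properties of the KL divergence on finite sets \citep[Thms.~2.5.3 and~2.7.2]{cover}. By the \emph{chain rule}, the divergence between two joint distributions is the (non-negative) divergence between their first marginals plus the expected divergence between their conditionals. By \emph{joint convexity}, $\kl xy$ is a convex function of the pair $(x,y)$.

\begin{lemma}
\label{lem:main}
For every $q:V\to(0,1]$ and $f\in\{r,c\}$, the policy $\pi_k^q$ of \eqref{eq:comparison} satisfies
\[
G_f(\pi_k^q)=\sum_{v\in V}w_k(v)\,q(v)\,G_f(v),\qquad
\akl{\pi_k}{\pi_k^q}\le\sum_{v\in V}w_k(v)\log\frac1{q(v)} .
\]
\end{lemma}

\begin{proof}
The identity holds because $G_f$ is affine in the occupancy measure and $G_f(\pi^*)=0$. The chain rule, joint convexity and the pointwise bound $m_v\ge q(v)\,d_v$ give, in this order,
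\[
\akl{\pi_k}{\pi_k^q}\le\kl{d_{\pi_k}}{d_{\pi_k^q}}\le\sum_{v}w_k(v)\,\kl{d_v}{m_v}\le\sum_{v}w_k(v)\log\frac1{q(v)} .\qedhere
\]
\end{proof}

In particular, $q\equiv1$ gives $G_f(\pi_k)=\sum_v w_k(v)\,G_f(v)$.

\mainthm*

\begin{proof}
\emph{Cost.} Take $q\equiv e^{-\delta}$. By Lemma~\ref{lem:main}, $\pi_k^q$ lies in the trust region, so
\[
c_k^*-J_c^*\le G_c(\pi_k^q)=e^{-\delta}\,G_c(\pi_k).
\]
Since $\pi_{k+1}$ satisfies \eqref{eq:constraint}, we get $G_c(\pi_{k+1})\le\rho\,G_c(\pi_k)$. This proves the first part.

\medskip
\emph{Reward.} Let $U\defeq\{v\in V:G_c(v)>0\}$ and $u_k\defeq\sum_{v\in U}w_k(v)$. Each of the finitely many $v\in U$ has $w_k(v)\le G_c(\pi_k)/G_c(v)$, so $u_k\le C\rho^k$ for a constant $C$.

As $\beta<1$, we may fix $\sigma\in(e^{-\delta},\rho)$ and take $q\defeq1-\beta$ on $U$ and $q\defeq\sigma$ on $V\setminus U$. By Lemma~\ref{lem:main},
\[
G_c(\pi_k^q)=(1-\beta)\,G_c(\pi_k),\qquad
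\akl{\pi_k}{\pi_k^q}\le\log\frac1\sigma+u_k\log\frac1{1-\beta} .
\]
The equality implies \eqref{eq:constraint}, because $c_k^*\ge J_c^*$. The bound on the divergence tends to $\log(1/\sigma)<\delta$. So there is $K$ such that $\pi_k^q$ is feasible for \eqref{eq:update} whenever $k\ge K$. For these $k$, with $R\defeq\max_{v\in V}|G_r(v)|$, optimality of $\pi_{k+1}$ and Lemma~\ref{lem:main} give
\[
G_r(\pi_{k+1})\le G_r(\pi_k^q)=\sigma\,G_r(\pi_k)+(1-\beta-\sigma)\sum_{v\in U}w_k(v)\,G_r(v)\le\sigma\,G_r(\pi_k)+RC\rho^k .
\]
Iterating and summing the geometric series yields
\[
G_r(\pi_k)\le R\,\sigma^{k-K}+\frac{RC}{\rho-\sigma}\,\rho^k\qquad(k\ge K).
\]
On the other hand, every $v\in V\setminus U$ has minimal cost, so $G_r(v)\ge0$. Hence $G_r(\pi_k)\ge-R\,u_k\ge-RC\rho^k$. The two bounds together give $|G_r(\pi_k)|=O(\rho^k)$.
\end{proof}

\end{document}
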